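# The Separation Principle in Dynamic Multimedia Scheduling: A Counterexample and Short Proofs of Two Corrected Forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit the separation principle of Fu and van der Schaar for scheduling independently decodable data units (DUs) over a Markov channel with convex energy cost. The principle asserts that, when the DUs form a priority chain, the optimal decision for each DU can be computed from a value function that sees only the buffer of that DU. We show that it is false, so no proof at its stated strength exists. For any discount factor in $(0,1)$ and nondecreasing convex costs, it holds for all traffic and channel laws exactly when the costs are affine. We then give short, self-contained proofs of two replacements for general convex costs. Under the original hypotheses, the separated rule, with ties resolved downward, is a componentwise lower bound on every optimal decision that respects the priorities. When DUs with earlier deadlines in each scheduling window have no smaller distortion impacts, single-DU decisions are exactly optimal, provided that the value function also sees the lower-priority buffers.

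## I. INTRODUCTION

A wireless video transmitter holds several DUs with different *delay deadlines* and *distortion impacts*. Because energy is a convex function of the number of packets sent, these DUs compete for the current time slot and for future ones. The resulting Markov decision process (MDP) has one state coordinate per DU, so a decomposition into single-DU problems is attractive. Table 1 compares the structural results discussed here.

Table 1. Structural results for scheduling with convex energy cost

| Result | Traffic | Cost | Buffers seen by the value function | Conclusion |
|---|---|---|---|---|
| [2, Theorem 2] | One queue | Convex | One | Concavity, monotone policy |
| [1, Theorem 1] | Priority chain | Convex | Own | Optimality (refuted here) |
| Theorem 1(i) | Any independent DUs | Affine | Own | Optimality |
| Theorem 2 | Priority chain | Convex | Own | Lower bound on the decision |
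| Theorem 3 | Attribute chain (Section II.C) | Convex | Own and lower-priority | Optimality |

In [2], post-decision states are used to prove concavity of the value function for one queue. In [3], priorities between packets are represented by a directed acyclic graph, and it is noted that packets under a linear cost interact only through coding dependencies. In [1], these ideas lead to the separation principle, stated for chains as Theorem 1 and for general priority graphs as Theorem 2. Related decompositions appear in [2, Section V] and [4]; we do not assess them. All references to [1] are to its August 2010 arXiv text. We know of no earlier correction.

A buffer with deadlines resembles a perishable inventory. In [5], the structure of such inventories is obtained from $L^\natural$-concavity, and in [6], a simpler policy is shown to bound the optimal one from below. Theorems 3 and 2, respectively, are similar in spirit, but use neither result. Our tools are classical: interchange of two packets, induction on Bellman's equations, and the convolution of concave sequences.

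The aim of this work was a simpler proof of [1, Theorem 1] at full strength. That aim cannot be met, because the theorem is false. A postponed high-priority packet raises the price that lower-priority packets will pay later, and the separated rule ignores this effect. We determine the costs for which the rule is always optimal, prove that its error has only one direction, and restore exactness for chains ordered by deadlines and impacts. No lemma of [1] is used.

Section II states the model and the claim of [1]. Section III presents the three theorems, Section IV works out a numerical counterexample, and Section V concludes. The longer proofs are in the Appendix.

## II. TRAFFIC MODEL AND SEPARATED SCHEDULING

### A. Data units and contexts

We use the model of [1, Sections II and III]. A group of pictures (GOP) with finitely many DUs recurs every $T$ slots. DU $f$ has a deadline $d_f$, a distortion impact $q_f\ge 0$ per packet, and a bounded random size $l_f$, measured in packets. The sizes are independent of each other and of the channel state, which is a finite Markov chain.

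The *context* at slot $t$ is $C_t=\{f: t\le d_f<t+W\}$, where $W$ is the scheduling window. The buffer state $x$ is a nonnegative integer vector indexed by $C_t$. We write $|x|$ for the sum of its entries and $e_f$ for a unit vector.

### B. MDP formulation

In channel state $h$, an integer decision $0\le y\le x$ earns $q\cdot y-c_h(|y|)$. The cost $c_h(m)$, written $\lambda\rho(h,m)$ in [1], is convex, so $\Delta c_h(m)=c_h(m+1)-c_h(m)$ is nondecreasing. With discount factor $\alpha\in[0,1)$, the optimal value function $V$ and the post-decision value function $U$ satisfy

$$V_t(x,h)=\max_{0\le y\le x}\{q\cdot y-c_h(|y|)+\alpha U_t(x-y,h)\},\tag{1}$$

$$U_t(z,h)=\mathbf E\,[V_{t+1}(z\oplus l,h')\mid h].\tag{2}$$

Here $h'$ is the next channel state, and $z\oplus l$ is obtained from $z$ by deleting the expired DUs and appending the sizes $l$ of the new ones.

With time taken modulo $T$, the states whose buffers lie below any sufficiently large bound form a finite discounted MDP. Hence the iteration of Eqs. (1) and (2) from $U=0$ converges pointwise to the optimal value functions [7, Chapter 6]. This is the only outside result we need, beyond Bellman's principle itself.

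### C. Transmission priority and the separated rule

Let each context carry a total order $\triangleleft$, where $f\triangleleft g$ means that $f$ has the higher priority. A decision $y$ is *ordered* if $(x_f-y_f)\,y_g=0$ whenever $f\triangleleft g$.

**Definition (Priority chain):** The DUs form a *priority chain* if every state has an optimal decision that is ordered.

**Definition (Attribute chain):** Order the DUs by increasing deadline, breaking ties by decreasing impact and then by index. They form an *attribute chain* if, within each context, $f\triangleleft g$ implies $q_f\ge q_g$.

The first condition is the hypothesis of [1, Theorem 1]. The second is the means by which [1] constructs chains, and Theorem 3 below shows that it implies the first. (Lemma 2 of [1] is printed with $d_f\ge d_{f'}$, but its proof treats $d_f\le d_{f'}$. Our counterexample covers both readings; see Remark 1.)

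Put $B_f=\sum_{g\triangleleft f}x_g$. Let $L_f$ be the total size of the DUs that arrive at slot $t+1$ and have higher priority than $f$. The *separated rule* of [1, Eqs. (8) and (9)] is

$$\hat y_f\in\arg\max_{0\le w\le x_f}\{q_fw-c_h(B_f+w)+\alpha\hat U^f_t(x_f-w,h)\},\tag{3}$$

where $\hat U^f_{d_f}=0$ and, for $t<d_f$,

$$\hat U^f_t(a,h)=\mathbf E\Big[\max_{0\le w\le a}\{q_fw-c_{h'}(L_f+w)+\alpha\hat U^f_{t+1}(a-w,h')\}\Bigm|h\Big].\tag{4}$$

Theorem 1 of [1] claims that $\hat y$ is optimal for every priority chain.

## III. PACKET SCHEDULING ALONG A PRIORITY CHAIN

### A. Optimality of the separated rule

We first determine the costs for which this claim is true.

**Theorem 1 (Separation requires affine costs):** Fix $\alpha\in(0,1)$ and nondecreasing convex costs $c_h$.

(i) If every $c_h$ is affine, the separated rule is optimal for all traffic and channel laws, for any order $\triangleleft$ and any choice of maximizers.

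(ii) If some $c_h$ is not affine, there is a deterministic attribute chain, with two DUs per GOP and the channel fixed at $h$, with the following properties. Every optimal decision is ordered. In one state, no decision produced by Eq. (3) is optimal. Moreover, no rule that schedules the first DU without seeing the second buffer is optimal in all states.

*Proof:* See Appendix A.

*Remark 1:* Part (ii) refutes [1, Theorem 1]. Its last assertion shows that a different recursion for single-buffer value functions would not repair the theorem. The construction works with either distinct or equal deadlines. With equal deadlines, it satisfies both readings of [1, Lemma 2].

### B. One-sided separation

We now allow any convex cost and assume only the hypothesis of [1, Theorem 1]. The next lemma says that Eq. (4) never undervalues a postponed packet.

**Lemma 1 (Comparison of marginal values):** For a priority chain, if $f\in C_t$ and $0\le a\le z_f$, then

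$$U_t(z+e_f,h)-U_t(z,h)\le \hat U^f_t(a+1,h)-\hat U^f_t(a,h).$$

*Proof:* See Appendix B.

**Theorem 2 (The separated rule is a lower bound):** Consider a priority chain with convex costs and $\alpha\in[0,1)$. In any state, let $y^*$ be an ordered optimal decision and let $\hat y_f$ be the smallest maximizer in Eq. (3). Then $\hat y_f\le y^*_f$ for every $f\in C_t$.

*Proof:* Suppose that $y^*_f<\hat y_f$. Then $y^*_f<x_f$, so $y^*$ serves no DU of lower priority than $f$. Hence $|y^*|\le B_f+\hat y_f-1$. Apply convexity, and Lemma 1 with $z=x-y^*-e_f$ and $a=x_f-\hat y_f\le z_f$. They show that replacing $y^*$ by $y^*+e_f$ increases the objective of Eq. (1) by at least

$$q_f-\Delta c_h(B_f+\hat y_f-1)-\alpha\big[\hat U^f_t(a+1,h)-\hat U^f_t(a,h)\big].$$

This is the objective of Eq. (3) at $\hat y_f$ minus its value at $\hat y_f-1$. It is positive because $\hat y_f$ is the smallest maximizer, which contradicts the optimality of $y^*$. ∎

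### C. Exact separation

To recover equality, we let the value function see the lower-priority buffers. List the packets of $x$ from highest to lowest priority. For $0\le r\le|x|$, let the *tail* $x^{[r]}$ be the buffer state formed by the last $r$ packets. An ordered decision is precisely one that leaves a tail. Define

$$H_t(z,h)=\alpha U_t(z,h)-q\cdot z,\qquad G_t(x,h)=V_t(x,h)-q\cdot x,$$

so that Eq. (1) becomes

$$G_t(x,h)=\max_{0\le z\le x}\{H_t(z,h)-c_h(|x|-|z|)\}.\tag{5}$$

**Lemma 2 (Concavity along tails):** For an attribute chain, $x^{[r]}$ maximizes $H_t(z,h)$ among all $0\le z\le x$ with $|z|=r$, and $r\mapsto H_t(x^{[r]},h)$ is concave.

*Proof:* See Appendix C.

**Theorem 3 (Corrected separation principle):** Consider an attribute chain with convex costs and $\alpha\in[0,1)$. In state $(x,h)$ at slot $t$, define

$$U^f_t(a,h\mid x)=U_t\Big(a\,e_f+\sum_{g:\,f\triangleleft g}x_ge_g,\ h\Big).$$

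For each $f\in C_t$, let $y_f$ be the smallest element of

$$\arg\max_{0\le w\le x_f}\{q_fw-c_h(B_f+w)+\alpha U^f_t(x_f-w,h\mid x)\}.\tag{6}$$

Then $y$ is ordered and optimal.

*Proof:* For $0\le m\le |x|$, put $\Phi(m)=H_t(x^{[|x|-m]},h)-c_h(m)$, and let $m^*$ be its smallest maximizer. By Lemma 2 and Eq. (5), $\Phi$ is concave and it is optimal to send the first $m^*$ packets.

Up to a term independent of $w$, the objective of Eq. (6) equals $\Phi(B_f+w)$. Since $\Phi$ increases strictly up to $m^*$ and does not increase afterwards,

$$y_f=\min\{x_f,\max\{m^*-B_f,0\}\}.$$

This is the number of packets of $f$ among the first $m^*$. ∎

*Remark 2:* Eq. (6) is the formula with which [1, Appendix C] begins, where it is attributed to the priority order alone. The order reduces the decision to the scalar $m$. Lemma 2 adds the concavity that lets each DU optimize its own part of the range of $m$.

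*Remark 3:* Theorem 3 keeps the single-variable decisions of [1], but not the reduction in storage, since $U_t$ still depends on all buffers. By Theorem 1(ii), the dependence on lower-priority buffers cannot be removed in general. We do not claim Theorem 3 for priority chains that are not attribute chains.

## IV. NUMERICAL RESULTS

### A. A counterexample with exponential cost

We use the discount factor $\alpha=0.95$ and the form of cost from the simulations of [1], namely $c(m)=2^m-1$, on a constant channel. Let $T=4$ and $W=3$. The first GOP has two DUs with

$$(q_1,d_1,l_1)=(4,2,3),\qquad (q_2,d_2,l_2)=(3,3,5).$$

DU 1 is available in slots 0–2 and DU 2 in slots 1–3. This is an attribute chain. Different GOPs share no slot, so it suffices to examine one. Table 2 shows the two schedules.

Table 2. Decisions $(y_1,y_2)$ and slot utilities over one GOP

| | Slot 0 | Slot 1 | Slot 2 | Slot 3 | Discounted total |
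|---|---|---|---|---|---|
| Separated rule | (1,0); 3 | (1,0); 3 | (1,1); 4 | (0,2); 3 | 12.03 |
| Optimal | (2,0); 5 | (1,1); 4 | (0,2); 3 | (0,2); 3 | 14.08 |

For the first row, Eq. (4) gives $\hat U^1_1=(0,3,5,5)$ and $\hat U^1_0=(0,3,5.85,7.85)$ at $a=0,1,2,3$. In slot 0, the objective of Eq. (3) at $w=0,1,2,3$ is therefore $7.4575,\ 8.5575,\ 7.85,\ 5$, and the rule sends exactly one packet. The later entries follow in the same way.

For the second row, note that $3m-2^m+1$ is at most 3 for every integer $m\ge0$, and at most 2 for $m\ge3$. A slot that carries $m$ packets, of which $y_1\le 3$ belong to DU 1, thus earns

$$y_1+(3m-2^m+1)\le 3+\min\{y_1,2\}.\tag{7}$$

DU 1 has three packets, so the discounted total is at most $3(1+\alpha+\alpha^2+\alpha^3)+2+\alpha$. The second row attains this bound, and any schedule that attains it sends exactly two packets in slot 0.

In slot 0, Algorithm 1 of [1] solves the same problem as Eq. (3). The example therefore refutes [1, Theorem 2] as well.

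### B. The failing step in the original proof

Appendix C of [1] splits $U_t$ into a term for DU $f$ and a term for the lower-priority DUs, and takes the latter to be unaffected by the current decision for $f$. The marginal value of a packet of $f$ would then be independent of the lower-priority buffers. In the example, direct evaluation and Eq. (7) give

$$U_1((1,0),h)-U_1((0,0),h)=3,$$

$$U_1((1,5),h)-U_1((0,5),h)=(4+3\alpha)-(3+3\alpha)=1.$$

Hence no such splitting exists.

## V. CONCLUSIONS

In this paper, we showed that the separation principle of [1] fails even for two DUs on a constant channel. Among nondecreasing convex costs, with discount factor in $(0,1)$, only affine costs make it universally valid. For every priority chain with convex costs, its smallest decision remains a lower bound on each ordered optimal decision. For attribute chains, single-DU decisions become exact once they account for the lower-priority buffers, and the proof needs concavity in only one variable. We have not proved a corrected principle for general priority graphs with non-affine costs, or for interdependent DUs.

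## APPENDIX

### A. Proof of Theorem 1

(i) Write $c_h(m)=c_h(0)+\beta_hm$. Apart from a term that no decision affects, the discounted utility is

$$\sum_f\sum_t\alpha^t(q_f-\beta_{h_t})\,y_{f,t}.$$

Each constraint involves only one DU, and decisions affect neither the channel nor the sizes. It is therefore optimal to solve the finite-horizon problem of each DU separately. Since $c_h(B+w)=c_h(B)+\beta_hw$, the offsets $B_f$ and $L_f$ contribute only terms independent of $w$ and $a$. Up to such terms, Eqs. (3) and (4) are Bellman's equations for the problem of DU $f$.

(ii) Fix a channel state for which $c=c_h$ is not affine. There are $k\ge1$ and $0\le\beta<\gamma$ with

$$\Delta c(0)=\dots=\Delta c(k-1)=\beta,\qquad \Delta c(k)=\gamma.$$

Choose $q_1>q_2>\gamma$, with $q_1$ so close to $\gamma$ that

$$q_1-\gamma<\alpha(q_1-\beta).\tag{8}$$

Take $T=4$, $W=3$, $d_1=2$, $d_2\in\{2,3\}$, and sizes $(k+1,2k)$. This is an attribute chain, and different GOPs share no slot.

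*Every optimal decision is ordered.* Suppose that a schedule sends a packet of DU 2 now while holding back a packet of DU 1. Exchange the roles of the two packets, which is feasible because $d_1\le d_2$. The cost is unchanged and the reward rises by at least $(1-\alpha)(q_1-q_2)>0$.

*At slot 1 in state $(k+1,0)$, every optimal decision has $y_1\le k$.* By Eq. (8), sending all $k+1$ packets now is strictly worse than postponing one of them by a slot. Eq. (4) gives $\hat U^1_1(1,h)-\hat U^1_1(0,h)=q_1-\beta$. The same comparison therefore shows that every maximizer in Eq. (3) has $\hat y_1\le k$ when $x_1=k+1$, whatever $x_2$ is.

*At slot 1 in state $(k+1,2k)$, every optimal decision has $y_1=k+1$.* Suppose that an optimal schedule has $y_1\le k$. Then $y_2=0$, because optimal decisions are ordered. One more packet in this slot would cost at most $\gamma$, and at least $2k+1$ packets remain for at most two later slots.

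If one of those packets is never sent, sending it now gains at least $q_2-\gamma>0$. Otherwise, a slot $j\ge1$ steps later carries at least $k+1$ packets. Moving one of them, of impact $q$, to the present slot gains at least $(q-\gamma)-\alpha^j(q-\gamma)>0$. Both cases contradict optimality.

Thus Eq. (3) fails in state $(k+1,2k)$. The two states differ only in $x_2$, and no value of $y_1$ is optimal in both. ∎

### B. Proof of Lemma 1

We use backward induction on $t$. At $t=d_f$, both sides are zero.

Let $t<d_f$. Fix the arrivals $l$ and the next channel state $h'$, which we omit from the notation. Put $x=z\oplus l$, so that $x_f=z_f\ge a$, and let $J(a)$ denote the maximum inside Eq. (4). It suffices to prove

$$V_{t+1}(x+e_f)-V_{t+1}(x)\le J(a+1)-J(a)$$

and then take expectations. Let $y$ be an ordered optimal decision for $x+e_f$, and let $w$ attain $J(a)$.

*Case $y_f\le w$.* Then $y$ is feasible for $x$, and $w$ is feasible for $J(a+1)$. Since $a-w\le x_f-y_f$, the induction hypothesis gives

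$$\begin{aligned}V_{t+1}(x+e_f)-V_{t+1}(x)&\le\alpha\big[U_{t+1}(x-y+e_f)-U_{t+1}(x-y)\big]\\&\le\alpha\big[\hat U^f_{t+1}(a-w+1)-\hat U^f_{t+1}(a-w)\big]\le J(a+1)-J(a).\end{aligned}$$

*Case $y_f>w$.* Then $y-e_f$ is feasible for $x$, and $w+1$ is feasible for $J(a+1)$. Since $y$ is ordered and $y_f>0$, it sends all higher-priority packets, so $|y|-1\ge L_f+w$. Convexity gives

$$V_{t+1}(x+e_f)-V_{t+1}(x)\le q_f-\Delta c(|y|-1)\le q_f-\Delta c(L_f+w)\le J(a+1)-J(a).\qquad∎$$

### C. Proof of Lemma 2

Call a function $F$ of the buffer state *regular* if

- (a) $F(z+e_g)\ge F(z)-q_g$ for all $z$ and $g$;
- (b) $F(z+e_f)\le F(z+e_g)$ for all $z$ and $f\triangleleft g$;
- (c) $r\mapsto F(x^{[r]})$ is concave for every $x$.

Property (b) implies that $x^{[r]}$ maximizes $F$ among all $z\le x$ with $|z|=r$, since any such $z$ can be turned into $x^{[r]}$ by replacing packets with lower-priority ones. It therefore suffices to show that each $H_t(\cdot,h)$ is regular.

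The function $-q\cdot z$ is regular, because $q$ is nonincreasing along the chain. This is the function $H$ at the start $U=0$ of value iteration. Regularity is preserved by convex combinations, added constants and pointwise limits. It remains to check the two halves of one iteration.

*From $H_t$ to $G_t$.* We use Eq. (5). If $z$ is optimal for $x$, then $z+e_g$ is feasible for $x+e_g$ at the same cost, which gives (a).

For (b), let $z$ be optimal for $x+e_f$. Use $z$ itself for $x+e_g$ if $z_f=0$, and use $z-e_f+e_g$ otherwise. The cost is the same and $H_t$ does not decrease.

For (c), tails are optimal and a tail of a tail is a tail, so

$$G_t(x^{[r]},h)=\max_{0\le s\le r}\{H_t(x^{[s]},h)-c_h(r-s)\}.$$

The sequences $H_t(x^{[s]},h)$ and $-c_h(m)$ both have nonincreasing increments. The maximum is thus a constant plus the sum of the $r$ largest of their combined increments, and this is concave in $r$.

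*From $G_{t+1}$ to $H_t$.* Write $z=(z',z'')$, where $z'$ holds the DUs that expire at slot $t$ and $z''$ holds the others. The expiring DUs come first in the chain. By Eq. (2), $H_t(z,h)=K(z'')-q\cdot z'$, where

$$K(z'')=\alpha\,\mathbf E\big[G_{t+1}((z'',l),h')\mid h\big]+(1-\alpha)(-q\cdot z'')+\alpha\,\mathbf E[q\cdot l].$$

New DUs have the latest deadline and come last in the chain. Hence $((x'')^{[r]},l)=(x'',l)^{[r+|l|]}$, and each function $z''\mapsto G_{t+1}((z'',l),h')$ is regular. Up to a constant, $K$ is a convex combination of regular functions, so it is regular.

Property (a) for $H_t$ follows at once, as does (b) when $f$ does not expire. If $f$ expires, then

$$H_t(z+e_f,h)=H_t(z,h)-q_f\le H_t(z,h)-q_g\le H_t(z+e_g,h).$$

Finally, consider the increments of $r\mapsto H_t(x^{[r]},h)$. First come those of $K$, which are nonincreasing and, by (a), each at least $-q_g$ for some persisting DU $g$. They are followed by the values $-q_f$ for the expiring packets, from lowest to highest priority. These are also nonincreasing, and $-q_f\le-q_g$ for every persisting $g$. This proves (c). ∎
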